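# Gradient Play in Strongly Monotone Games Needs No Step-Size Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient play is the basic method for learning a Nash equilibrium: each player repeatedly takes a noisy gradient step on its own cost. For strongly monotone games, the general convergence theorem with player-specific step sizes (Yousefian et al., 2013) requires all step sizes to agree at every iteration to within a factor $1+\mu/L$, where $\mu$ and $L$ are the monotonicity and Lipschitz constants. We show that no condition linking different players is needed. Play converges almost surely and in mean square if each player's step size $\gamma_t$ is nonincreasing, is square-summable, and satisfies $\liminf t\gamma_t>1/(2\mu)$. This holds for any number of players, closed convex action sets and finite-variance noise. The constant $1/(2\mu)$ is sharp: below it, nonincreasing Robbins–Monro step sizes can diverge in a two-player quadratic game. We also derive convergence rates with tight exponents and treat step sizes chosen from the data.

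## 1. Introduction

Many learning problems involve several agents with different objectives, including adversarial training, pricing and resource allocation. The simplest way for such agents to learn is for each to run stochastic gradient descent on its own cost. In strongly monotone games this converges to the Nash equilibrium when all players use one Robbins–Monro schedule (Jiang & Xu, 2008; see Mertikopoulos & Zhou, 2019, for wider classes of games).

A shared schedule is a strong demand on agents that are supposed to act independently. Each agent tunes its own learning rate and cuts it when it sees fit. The ratio of two players' step sizes may then be unbounded, and the faster player may become the slower one infinitely often. It is natural to ask whether convergence follows from conditions that each player can check on its own schedule.

Existing analyses of gradient play tie the schedules together. Koshal et al. (2013) and Yousefian et al. (2013; 2016) require the step sizes to be nearly equal. Multi-timescale stochastic approximation requires the opposite, namely a fixed ordering of the players with ratios tending to zero (Borkar, 1997; Leslie & Collins, 2003; Chasnov et al., 2019). Other works prescribe a particular rule by which every player computes its learning rate (Hsieh et al., 2021; 2022; Jordan et al., 2025). To our knowledge, it has remained open whether the coupling between schedules can be removed altogether.

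In this paper we remove it, and we determine what its removal costs.

- **Convergence.** It suffices that each schedule is nonincreasing and square-summable with $\liminf t\gamma_t>1/(2\mu)$ (Theorem 3.1).
- **Rates.** Schedules of order $1/t$ with $\liminf t\gamma_t>1/\mu$ give the optimal mean-square error $O(1/t)$. Arbitrary nonincreasing schedules between $t^{-b}$ and $t^{-a}$, with $b<\min\{1,2a\}$, give $O(t^{b-2a})$ (Theorem 3.2). The exponent $b-2a$ persists for data-dependent step sizes (Theorem 4.1).
- **Sharpness.** The constant $1/(2\mu)$ and the exponent $b-2a$ cannot be improved, and monotonicity of the schedules cannot be dropped (Theorem 5.1).

Section 2 sets up the problem and recalls the coordinated result. Section 3 treats uncoordinated schedules, and Section 4 data-dependent ones. Lower bounds are in Section 5, followed by a discussion in Section 6 and conclusions in Section 7. All proofs are in the appendices.

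## 2. Preliminaries

### 2.1 Problem Formulation

There are $N$ players. Player $i$ picks $x_i$ from a nonempty closed convex set $X_i\subseteq\mathbb R^{d_i}$, which may be unbounded, and pays $f_i(x_1,\dots,x_N)$. Let $X=\prod_iX_i$, $F_i=\nabla_{x_i}f_i$ and $F=(F_1,\dots,F_N)$. We write $\Pi_i$ for the Euclidean projection onto $X_i$ and $\mathcal N_i(\cdot)$ for its normal cone.

***Assumption 1:*** There are $0<\mu\le L$ such that for all $x,y\in X$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

The game then has a unique Nash equilibrium $x^*$, characterized by $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in X$.

### 2.2 Conventional Gradient Play

Starting from a fixed $x_0\in X$, the players update for $t\ge1$ by
$$x_{i,t}=\Pi_i\big[x_{i,t-1}-\gamma_{i,t}\big(F_i(x_{t-1})+\xi_{i,t}\big)\big].\tag{1}$$

***Assumption 2:*** The noise is adapted to a filtration $(\mathcal F_t)$, with
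$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2(1+\|x_{t-1}-x^*\|^2).$$

Step sizes are deterministic except in Section 4. When all players use the same ones, convergence follows from the Robbins–Monro conditions
$$\sum_t\gamma_{i,t}=\infty,\qquad\sum_t\gamma_{i,t}^2<\infty.\tag{2}$$
In particular, the common step $c/t$ converges for every $c>0$. Its mean-square error is $O(1/t)$ if $c>1/(2\mu)$ and $O(t^{-2\mu c})$ if $c<1/(2\mu)$, a dichotomy that goes back to Chung (1954).

### 2.3 Coordinated Step Sizes in (Yousefian et al., 2013)

Let $\bar\gamma_t=\max_i\gamma_{i,t}$ and $\underline\gamma_t=\min_i\gamma_{i,t}$. Yousefian et al. prove almost sure convergence of (1) under (2) and
$$\sup_t\ \frac{\bar\gamma_t-\underline\gamma_t}{\underline\gamma_t}<\frac\mu L.\tag{3}$$
Under (3), strong monotonicity absorbs the mismatch between the steps. For an ill-conditioned game, (3) forces the schedules to be almost identical.

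## 3. Uncoordinated Gradient Play

### 3.1 Leaving the step size to each player

We replace (3) by a condition on each player separately.

***Assumption 3:*** For each $i$, the sequence $\gamma_{i,t}>0$ is nonincreasing, tends to zero, and satisfies $\liminf_t t\gamma_{i,t}>1/(2\mu)$.

Write $c_*=\min_i\liminf_tt\gamma_{i,t}$, which may be infinite. A player with $t\gamma_{i,t}\to\infty$ does not need to know $\mu$.

To see the idea, consider the unconstrained noiseless flow $\dot x_i=-\gamma_iF_i(x)$. While the step sizes are constant, both the *distance* and the *speed*,
$$\sum_i\frac{\|x_i-x_i^*\|^2}{\gamma_i}\qquad\text{and}\qquad\sum_i\gamma_i\|F_i(x)\|^2,$$
are nonincreasing.

The distance weights each agent's error by its own nondecreasing penalty $1/\gamma_i$. Zhang et al. (2018) use such weights for decentralized ADMM with node-specific penalties, and Duchi et al. (2011) use them coordinate-wise. Both pay for the growth of the weights with a bound on the iterates. The distance tolerates noise, but it can jump upward whenever a player cuts its step.

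Monotonicity of the speed is classical (Brézis, 1973), and related potentials appear in Fox & Shamma (2013) and Cai et al. (2022). A cut can only lower the speed. However, the speed is sensitive to noise, and with constraints it is not even continuous in $x$.

We use each quantity where it behaves well. We build a comparison trajectory that follows the noiseless dynamics, except that each player is pulled toward a denoised copy of the true trajectory around the times of its own cuts. A distance argument shows that the comparison trajectory stays close to the true one. A speed argument shows that it converges. The cost of a pull is proportional to the player's current step size, so the costs of successive pulls form a geometric series. The comparison trajectory appears only in the analysis; the players run (1) unchanged.

### 3.2 Convergence Analysis

Call a positive sequence $(B_t)_{t\ge1}$ an *envelope* if $B_t$ is nonincreasing and $tB_t$ is nondecreasing. Examples are $t^{-a}$ for $0\le a\le1$, and the running mean of any positive nonincreasing sequence. Fix an envelope $\Gamma_t\ge\bar\gamma_t$ and a number $1<p<2\mu c_*$. For an envelope $B$, put
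$$R_t(B)=\frac1{\underline\gamma_t\,t^{p}}\sum_{s=1}^ts^{p-1}B_s\Gamma_s.$$
Since $\sum_{s\le t}s^{p-1}\ge t^p/p$, we have $B_t\le pR_t(B)$.

Our main tool is a stability estimate for the perturbed proximal scheme
$$\frac{z_{i,t-1}-z_{i,t}}{\gamma_{i,t}}\in F_i(z_t)+w_{i,t}+\mathcal N_i(z_{i,t}).\tag{4}$$

**Lemma 3.1.** *Under Assumptions 1 and 3 there is a time $t_0$ with the following property. Let $z_t\in X$ $(t\ge t_0)$ and $w_t$ be square-integrable random vectors satisfying (4) for $t>t_0$. Then there is a constant $C$ such that, for every $T$ and $\Lambda\ge1$,*
$$\mathbb E\|w_t\|^2\le\Lambda B_t\ \ (t_0<t\le T)\quad\Longrightarrow\quad\mathbb E\|z_t-x^*\|^2\le C\Lambda R_t(B)\ \ (t_0<t\le T).$$

The disturbance $w$ need not be centered or independent of anything. The lemma therefore also applies to a single sample path, regarded as a deterministic sequence.

**Theorem 3.1.** *Let Assumptions 1–3 hold and let $\sum_t\gamma_{i,t}^2<\infty$ for each $i$. Then $x_t\to x^*$ almost surely and in mean square.*

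### 3.3 Convergence Rate Analysis

**Theorem 3.2.** *Let Assumptions 1–3 hold. If $R_t(\Gamma)\to0$, then $\mathbb E\|x_t-x^*\|^2=O(R_t(\Gamma))$. In particular:*

*(i) Suppose $\bar\gamma_t=O(1/t)$. The error is $O(1/t)$ if $c_*>1/\mu$. Otherwise it is $O(t^{1-2\mu c_*+\zeta})$ for every $\zeta>0$.*

*(ii) Suppose $c_1t^{-b}\le\gamma_{i,t}\le c_2t^{-a}$ with $c_1,c_2>0$, $0<a\le b<1$ and $b<2a$. Then the error is $O(t^{b-2a})$.*

The bound in (ii) is the usual error $t^{-a}$ multiplied by the width $t^{b-a}$ of the window. This extra factor disappears when no player makes arbitrarily deep cuts in a short time.

**Theorem 3.3.** *Let Assumptions 1–3 hold with $c_*=\infty$, and suppose $\inf_t\gamma_{i,2t}/\gamma_{i,t}>0$ for each $i$. Then $\mathbb E\|x_t-x^*\|^2=O(\Gamma_t)$ for every envelope $\Gamma_t\ge\bar\gamma_t$ that tends to zero.*

For example, let player $i$ use any nonincreasing schedule of order $t^{-a_i}$, smooth or piecewise constant, with its own exponent $a_i\in(0,1)$. The error is then $O(t^{-\min_ia_i})$.

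## 4. Data-Dependent Step Sizes

Players may want to decide when to cut their steps from what they have observed. We allow this under a stronger condition on the noise.

***Assumption 4:*** For every $n$, the conditional moment $\mathbb E[\|\xi_t\|^{n}\mid\mathcal F_{t-1}]$ is bounded by a constant independent of $t$.

**Theorem 4.1.** *Let Assumptions 1, 2 and 4 hold. Let $\gamma_{i,t}$ be $\mathcal F_{t-1}$-measurable and nonincreasing in $t$, with $c_1t^{-b}\le\gamma_{i,t}\le c_2t^{-a}$ for constants as in Theorem 3.2(ii). Then almost surely*
$$\|x_t-x^*\|^2=O(t^{b-2a+\zeta})\quad\text{for every }\zeta>0.$$

The condition $b<2a$ is automatic when $1/2\le a\le b<1$. Each player may therefore run any nonincreasing rule based on past observations, such as reduce-on-plateau, clipped to such a window. Different players may use different rules and different windows of this kind.

## 5. Lower Bounds

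Consider the zero-sum game with $X_1=X_2=\mathbb R$ and
$$f_1=-f_2=\frac\mu2x_1^2+\omega x_1x_2-\frac\mu2x_2^2.\tag{5}$$
It satisfies Assumption 1 with constant $\mu$, and $x^*=0$. Let the noise be i.i.d. standard Gaussian.

**Theorem 5.1.** *Fix $\mu>0$ and $\zeta\in(0,1)$. In each case below there are $\omega>0$ and deterministic schedules with the stated properties, for every starting point $x_0$.*

*(i) Given $c>0$: the schedules are nonincreasing, $\liminf t\gamma_{i,t}=c$, $\limsup t\gamma_{i,t}\le(1+\zeta)c$, and $\mathbb E\|x_t\|^2\ge t^{1-2\mu c-\zeta}$ for infinitely many $t$.*

*(ii) Given $0<a<b<1$: the schedules are nonincreasing, $t^{-b}\le\gamma_{i,t}\le t^{-a}$ for all large $t$, and $\mathbb E\|x_t\|^2\ge t^{b-2a-\zeta}$ for infinitely many $t$.*

*(iii) Given $1/2<a<1$: the schedules, which are not monotone, satisfy $(1-\zeta)t^{-a}\le\gamma_{i,t}\le t^{-a}$, and $\sup_t\mathbb E\|x_t\|^2=\infty$.*

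*In (iii), and in (i) and (ii) when the exponent is positive, $\sup_t\|x_t\|=\infty$ almost surely.*

Part (i) shows that $1/(2\mu)$ cannot be lowered in Theorem 3.1. In particular, (2) and monotonicity together do not imply convergence. Part (ii) shows that square-summability cannot be weakened to $\gamma_{i,t}=O(t^{-a})$ for any $a<1/2$, even for mean-square convergence. Part (iii) shows that monotonicity cannot be dropped. Parts (i) and (ii) also match the exponents $1-2\mu c_*$ and $b-2a$ in Theorem 3.2.

## 6. Discussion

### 6.1 The price of independence

In the game (5) the error rotates from one player to the other. If each player cuts its step exactly when it holds all of the error, the oscillation is amplified, as in parametric resonance. The speed argument caps this amplification at the ratio of the largest earlier step size to the smallest current one, up to a constant. The resulting exponents do not depend on the number of players.

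For steps near $c/t$, the worst-case transient changes from $t^{-2\mu c}$ to $t^{1-2\mu c}$. With a common schedule, the constant $1/(2\mu)$ separates fast convergence from slow convergence. With independent schedules, it separates guaranteed convergence from possible divergence.

### 6.2 Generalization & limitations

The proofs never use that $F_i$ is a gradient. They apply to any strongly monotone Lipschitz variational inequality over a product set, solved with block-wise step sizes. They also cover random participation. If player $i$ updates independently with a fixed probability $\pi_i>0$, then (1) and Assumption 2 hold with step $\pi_i\gamma_{i,t}$ and a larger $\sigma$.

Our constants grow at least exponentially with $N$, and we have not tried to optimize them. The lower bounds are worst-case over games, with a Lipschitz constant that depends on $\zeta$. We do not decide the boundary cases $c_*=1/(2\mu)$ and $b=2a$, and we do not treat games that are merely monotone.

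## 7. Conclusions

Stochastic gradient play converges in strongly monotone games without any relation between the players' step sizes. Each player needs only a nonincreasing, square-summable schedule with $\liminf t\gamma_t>1/(2\mu)$, and this constant cannot be lowered. Whether the rates hold with constants polynomial in $N$ is left open.

# Supplementary Material

Throughout, $C$ denotes a finite constant that may change from line to line. It never depends on the time index, the horizon $T$ or the factor $\Lambda$.

## A. Proof of Lemma 3.1

### A.1 The comparison trajectory

Choose $\varepsilon\in(0,\mu/2]$ with $(2\mu-3\varepsilon)c_*>p$, taking $\varepsilon=\mu/2$ if $c_*=\infty$. Set
$$\rho=1+\frac{\varepsilon}{2L},\qquad K=\frac{\rho^2(L^2+1)}\varepsilon,\qquad\theta=\min\Big\{\frac12,\frac{\varepsilon}{4NK}\Big\},$$
$$K_1=\theta^{1-N}\max\{1,2K/\varepsilon\},\qquad K_2=\frac{3KN+9}2,\qquad M=2K_1K_2.$$
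Let $\alpha_t=(t/(t-1))^p$. Since $\alpha_t-1\sim p/t$, we can fix $t_0\ge2$ such that for all $i$ and $t\ge t_0$,
$$\alpha_t-1\le(2\mu-3\varepsilon)\gamma_{i,t},\qquad\gamma_{i,t}\le\min\{1,\ 1/(4\mu),\ 1/M\}.\tag{6}$$
In particular $\alpha_t\le3/2$.

Let $h_{i,t}$ be the smallest integer power of $\rho$ that is at least $1/\gamma_{i,t}$. It is nondecreasing in $t$, and $1\le h_{i,t}\gamma_{i,t}\le\rho$. Call $t$ a *mark* of player $i$ if $h_{i,t+1}>h_{i,t}$. Every player has infinitely many marks. Define the clock and the gain of player $i$ by
$$\tau_i(t)=\sum_{s\le t}\gamma_{i,s},\qquad k_{i,t}=M\exp\Big(-\min_{u\text{ a mark of }i}|\tau_i(t)-\tau_i(u)|\Big).$$
For $t>t_0$ and $n\ge t_0$ we have
$$k_{i,t}\le M,\qquad|k_{i,t}-k_{i,t-1}|\le2\gamma_{i,t}k_{i,t-1},\qquad\sum_{t>n}k_{i,t-1}\gamma_{i,t}^2\le C\gamma_{i,n}.\tag{7}$$

The second bound uses $e^\gamma-1\le2\gamma$ on $[0,1]$. For the third, the sum is at most $\sum_{t\ge n}k_{i,t}\gamma_{i,t}^2$. Split $\{t\ge n\}$ into maximal runs on which $h_{i,t}$ is constant. Within a run, the nearest mark is either the end of the run or the last mark before it. Comparison with the integrals of the two corresponding exponentials gives $\sum_{\rm run}k_{i,t}\gamma_{i,t}\le(1+e)M$. On run number $j=0,1,\dots$ we have $\gamma_{i,t}\le\rho^{1-j}\gamma_{i,n}$. Summing over $j$ proves the bound.

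Set $y_{t_0}=z_{t_0}$. For $t>t_0$, define $y_t\in X$ by
$$r_{i,t}:=\frac{y_{i,t-1}-y_{i,t}}{\gamma_{i,t}}\in F_i(y_t)-k_{i,t}\delta_{i,t}+\mathcal N_i(y_{i,t}),\qquad\delta_t:=z_t-y_t.\tag{8}$$
This is a strongly monotone variational inequality in $y_t$. Its unique solution is a Lipschitz function of $(y_{t-1},z_t)$, so it is square-integrable. Pairing (8) with $y_t-x^*$ and using Assumption 1 gives
$$\mu\|y_t-x^*\|\le\|r_t\|+M\|\delta_t\|.\tag{9}$$

### A.2 The distance estimate

The first two lemmas hold for any deterministic gains $k_{i,t}\ge0$ and any square-integrable solution of (8).

**Lemma A.1.** *Let $t>t_0$, and let $B$ be a positive sequence with $B_{t-1}\le\alpha_tB_t$ and $\mathbb E\|w_t\|^2\le B_t$. Put $v_{i,t}=\mathbb E\|\delta_{i,t}\|^2/B_t$. For every set $S$ of players,*
$$\alpha_t\sum_{i\in S}h_{i,t}(v_{i,t}-v_{i,t-1})\le-\sum_{i\in S}(\varepsilon+2k_{i,t})v_{i,t}+K\Big(1+\sum_{j\notin S}v_{j,t}\Big).\tag{10}$$

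*Proof.* The map $\tilde F(x)=F(x)-\mu x$ is monotone and $L$-Lipschitz. Put $G=\tilde F(z_t)-\tilde F(y_t)$. Subtract (8) from (4), pair with $\delta_{i,t}$, and use monotonicity of the normal cone:
$$\|\delta_{i,t}\|^2-\|\delta_{i,t-1}\|^2\le-2\gamma_{i,t}\big[(\mu+k_{i,t})\|\delta_{i,t}\|^2+\langle G_i+w_{i,t},\delta_{i,t}\rangle\big].$$
Take expectations and divide by $B_t$. The left side is then at least $v_{i,t}-\alpha_tv_{i,t-1}$. Adding $(\alpha_t-1)v_{i,t}$ and using (6), we get
$$\alpha_t(v_{i,t}-v_{i,t-1})\le-\gamma_{i,t}\Big[(3\varepsilon+2k_{i,t})v_{i,t}+\frac2{B_t}\mathbb E\langle G_i+w_{i,t},\delta_{i,t}\rangle\Big].\tag{11}$$

Let $y'\in X$ agree with $z_t$ on $S$ and with $y_t$ elsewhere. Split $G=G'+G''$, where $G'=\tilde F(y')-\tilde F(y_t)$. Write $\delta_S$ and $\delta_{S^c}$ for the two parts of $\delta_t$. Then
$$\sum_{i\in S}\langle G'_i,\delta_{i,t}\rangle\ge0,\qquad\|G'\|\le L\|\delta_S\|,\qquad\|G''\|\le L\|\delta_{S^c}\|.$$
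Since $h_{i,t}\gamma_{i,t}\in[1,\rho]$, it follows that
$$\begin{aligned}-2\sum_{i\in S}h_{i,t}\gamma_{i,t}\langle G_i+w_{i,t},\delta_{i,t}\rangle&\le2(\rho-1)L\|\delta_S\|^2+2\rho\big(L\|\delta_{S^c}\|+\|w_t\|\big)\|\delta_S\|\\&\le2\varepsilon\|\delta_S\|^2+K\big(\|\delta_{S^c}\|^2+\|w_t\|^2\big).\end{aligned}$$
Multiply (11) by $h_{i,t}$, sum over $S$ and insert this bound. ∎

The next lemma is a maximum principle. Its constant does not depend on the ratios between the step sizes.

**Lemma A.2.** *Suppose (10) holds for $s<t\le T$. Suppose that, for every $i$, we have $v_{i,t}\le\beta$ at $t=s$ and at every mark $t\in[s,T)$ of player $i$. Then $v_{i,t}\le K_1(\beta+1)$ for all $i$ and $s\le t\le T$.*

*Proof.* For nonempty $S$ define
$$W_{S,t}=\frac{\sum_{i\in S}h_{i,t}v_{i,t}}{\sum_{i\in S}h_{i,t}},\qquad U_t=\max_S\theta^{N-|S|}W_{S,t}.$$
We claim that $U_t\le\max\{U_{t-1},\beta,2K/\varepsilon\}$ for $s<t\le T$. Let $S$ attain the maximum at time $t$ and write $W=W_{S,t}$. We may assume $W>2K/\varepsilon$.

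For $j\notin S$, maximality gives $W_{S\cup\{j\},t}\le\theta W$. Also $W_{S\cup\{j\},t}=(1-\lambda)W+\lambda v_{j,t}$ for some $\lambda\in(0,1)$. Hence $1-\lambda\le\theta\le1/2$, and so $v_{j,t}\le2\theta W$. Since $\sum_{i\in S}v_{i,t}\ge W$, the right side of (10) is at most
$$-\varepsilon W+K+2NK\theta W\le-\varepsilon W/2+K<0.$$
Therefore
$$W\le\frac{\sum_{i\in S}h_{i,t}v_{i,t-1}}{\sum_{i\in S}h_{i,t}}.$$
The right side is a convex combination of $W_{S,t-1}$ and those $v_{i,t-1}$ for which $h_{i,t}>h_{i,t-1}$. The latter are at most $\beta$, which proves the claim.

Finally, $U_s\le\beta$, and singletons give $v_{i,t}\le\theta^{1-N}U_t$. ∎

We now return to the gains of Section A.1.

**Lemma A.3.** *If $B$ is an envelope and $\mathbb E\|w_t\|^2\le B_t$ for $t_0<t\le T$, then $\mathbb E\|\delta_t\|^2\le N(2K_1+1)B_t$ for $t_0\le t\le T$.*

*Proof.* Envelopes satisfy $B_{t-1}\le\alpha_tB_t$, so (10) holds. Let $V<\infty$ be the maximum of $v_{i,t}$ over all $i$ and $t_0\le t\le T$. Recall that $v_{i,t_0}=0$.

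Fix a mark $u\in(t_0,T)$ of player $i$. Let $s$ be the largest index in $[t_0,u)$ with $\tau_i(u)-\tau_i(s)\ge1$, or $s=t_0$ if there is none. For $s<t\le u$ we have $k_{i,t}\ge M/3$ and $\alpha_th_{i,t}\le3/\gamma_{i,t}$. Put $\bar v=3K(NV+1)/(2M)$. Then (10) with $S=\{i\}$ gives
$$(1+\kappa_t)(v_{i,t}-\bar v)\le v_{i,t-1}-\bar v,\qquad\kappa_t:=\frac{2M}{3\alpha_th_{i,t}}\ge\frac{2M\gamma_{i,t}}9.$$
So $v_{i,u}\le\bar v+v_{i,s}/\prod_{s<t\le u}(1+\kappa_t)$. Either $s=t_0$ and $v_{i,s}=0$, or the product is at least $2M/9$. In both cases $v_{i,u}\le K_2(V+1)/M$.

Lemma A.2 now gives $V\le K_1K_2(V+1)/M+K_1=(V+1)/2+K_1$. Thus $V\le2K_1+1$. ∎

### A.3 The speed estimate

For $t>t_0$ let
$$Q_{i,t}=\gamma_{i,t}\big(\|r_{i,t}\|^2+k_{i,t}\langle F_i(y_t),\delta_{i,t}\rangle\big),\qquad Q_t=\sum_iQ_{i,t},$$
and let $\chi_t=\|\delta_t\|+\|\delta_{t-1}\|+\|w_t\|$.

**Lemma A.4.** *On every sample path, $Q_{i,t}\ge\frac34\gamma_{i,t}\|r_{i,t}\|^2$. For $t\ge t_0+2$ and a deterministic constant $C$,*
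$$\alpha_tQ_t\le Q_{t-1}+I_t,\qquad I_t:=C\chi_t^2\sum_ik_{i,t-1}\gamma_{i,t}^2.$$

*Proof.* Let $Y=\|y_t-y_{t-1}\|$ be the norm of the full increment. Fix a player $i$, and put $u_t=F_i(y_t)$ and $g=F_i(z_t)-F_i(y_t)+w_{i,t}$. Until the final summation, $y,z,r,\delta,k_t$ denote the components of player $i$. Write $\gamma=\gamma_{i,t}$ and $k=k_{i,t-1}$, and let $\Delta$ denote the increment from $t-1$ to $t$.

By (8) and (4), there are $n_t\in\mathcal N_i(y_t)$ and $n'\in\mathcal N_i(z_t)$ with
$$-\Delta y/\gamma=r_t=u_t-k_t\delta_t+n_t,\qquad-\Delta z/\gamma=u_t+g+n'.\tag{12}$$
Note that $\|g\|\le C\chi_t$, $\|\Delta u\|\le LY$ and $\|\Delta z\|\le Y+\|\Delta\delta\|$. We write $\mathcal E$ for any term whose absolute value is at most
$$Ck\gamma\chi_t\big(Y+\|\Delta\delta\|+\gamma\chi_t\big).$$

*Step 1: the cross term.* Since $\langle n_t,\delta_t\rangle\le0\le\langle n',\delta_t\rangle$, equation (12) gives
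$$\langle r_t,\delta_t\rangle+k_t\|\delta_t\|^2\le\langle u_t,\delta_t\rangle\le-\langle\Delta z/\gamma+g,\delta_t\rangle.$$
The left inequality yields $Q_{i,t}/\gamma\ge\frac34\|r_t\|^2+\|\frac12r_t+k_t\delta_t\|^2$, which is the first claim. The two inequalities together, with $k_t\le3k$, yield
$$k\gamma^2\langle u_t,\delta_t\rangle=\mathcal E,\qquad\gamma Q_{i,t}=\|\Delta y\|^2+\mathcal E.\tag{13}$$

*Step 2: the change in $\|r\|^2$.* Put $\nu=\langle n_t-n_{t-1},\Delta y\rangle$. By the definition of the normal cone, $\nu\ge\langle n_t,\Delta y\rangle\ge0$. We have $\Delta r=\Delta u-k\Delta\delta-(k_t-k)\delta_t+\Delta n$. Using (7),
$$\begin{aligned}\gamma\big(\|r_t\|^2-\|r_{t-1}\|^2\big)&\le-2\langle\Delta y,\Delta r\rangle\\&=-2\langle\Delta u,\Delta y\rangle+2k\langle\Delta\delta,\Delta y\rangle-2\nu+\mathcal E.\end{aligned}\tag{14}$$

*Step 3: the pull.* Pair the two equations in (12) with $\Delta y$ and $\Delta z$ respectively, and use $\langle n',\Delta z\rangle\ge0$:
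$$\|\Delta y\|^2\ge-\gamma\langle u_t-k_t\delta_t,\Delta y\rangle-\gamma\nu,\qquad\|\Delta z\|^2\le-\gamma\langle u_t+g,\Delta z\rangle.$$
Since $2\langle\Delta\delta,\Delta y\rangle=\|\Delta z\|^2-\|\Delta y\|^2-\|\Delta\delta\|^2$, we get
$$2k\langle\Delta\delta,\Delta y\rangle\le-k\gamma\langle u_t,\Delta\delta\rangle-k\|\Delta\delta\|^2+k\gamma\nu+\mathcal E.\tag{15}$$
Moreover, $\langle u_t,\Delta\delta\rangle=\langle u_t,\delta_t\rangle-\langle u_{t-1},\delta_{t-1}\rangle-\langle\Delta u,\delta_{t-1}\rangle$. By (7) and (13),
$$k\gamma\langle u_t,\Delta\delta\rangle=\gamma k_t\langle u_t,\delta_t\rangle-\gamma k\langle u_{t-1},\delta_{t-1}\rangle+\mathcal E.\tag{16}$$

*Step 4: summation.* Combine (14)–(16). The terms in $\nu$ can be dropped because $k\gamma\le1$. This leaves
$$Q_{i,t}-\frac{\gamma_{i,t}}{\gamma_{i,t-1}}Q_{i,t-1}\le-2\langle\Delta u,\Delta y\rangle-k\|\Delta\delta\|^2+\mathcal E.$$
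The schedule is nonincreasing and $Q_{i,t-1}\ge0$, so the ratio may be replaced by $1$. By (6) and (13), $(\alpha_t-1)Q_{i,t}\le(2\mu-3\varepsilon)\|\Delta y\|^2+\mathcal E$.

Add these two inequalities and sum over the players. Strong monotonicity gives $\sum_i\langle\Delta u_i,\Delta y_i\rangle\ge\mu Y^2$, so
$$\alpha_tQ_t-Q_{t-1}\le-3\varepsilon Y^2+\sum_i\big(\mathcal E_i-k_{i,t-1}\|\Delta\delta_i\|^2\big).$$
Young's inequality and $k_{i,t-1}\le M$ give
$$\mathcal E_i\le\frac{3\varepsilon}NY^2+k_{i,t-1}\|\Delta\delta_i\|^2+Ck_{i,t-1}\gamma_{i,t}^2\chi_t^2,$$
which proves the second claim. ∎

### A.4 Completing the proof

Multiplying Lemma A.4 by $(t-1)^p$ and summing gives
$$t^pQ_t\le(t_0+1)^pQ_{t_0+1}+\sum_{s=t_0+2}^ts^pI_s.\tag{17}$$
The first term on the right has finite expectation. Lemma A.3, applied to the envelope $\Lambda B$, and (7) give for $n\ge t_0$
$$\sum_{n<s\le\min\{2n,T\}}\mathbb EI_s\le C\Lambda B_n\Gamma_n.\tag{18}$$
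Apply this with $n=2^jt_0$, and use $n^pB_n\Gamma_n\le C\sum_{n/2<s\le n}s^{p-1}B_s\Gamma_s$. We obtain
$$t^p\,\mathbb EQ_t\le C\Lambda\sum_{s\le t}s^{p-1}B_s\Gamma_s\qquad(t_0<t\le T).$$
Hence $\mathbb E\|r_t\|^2\le\frac43\mathbb EQ_t/\underline\gamma_t\le C\Lambda R_t(B)$. Also $\mathbb E\|\delta_t\|^2\le C\Lambda B_t\le C\Lambda R_t(B)$. The lemma follows from (9) and $z_t=y_t+\delta_t$. ∎

## B. Proof of Theorems 3.1 and 3.2

**Removing the noise.** We use a projected version of the noise-averaging device of Tsitsiklis (1994). Set $z_{t_0}=x_{t_0}$, write $d_t=x_t-z_t$, and for $t>t_0$ let
$$z_{i,t}=\Pi_i\big[z_{i,t-1}-\gamma_{i,t}\big(F_i(x_{t-1})-2\mu d_{i,t-1}\big)\big].$$
Then (4) holds with $w_t=F(x_{t-1})-F(z_t)-2\mu d_{t-1}$. Since $\|z_t-z_{t-1}\|\le\bar\gamma_t(\|F(x_{t-1})\|+2\mu\|d_{t-1}\|)$, we have
$$\|w_t\|^2\le C\|d_{t-1}\|^2+C\bar\gamma_t^2\big(1+\|x_{t-1}-x^*\|^2\big).\tag{19}$$
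Projections are nonexpansive, so
$$\|d_{i,t}\|\le\|(1-2\mu\gamma_{i,t})d_{i,t-1}-\gamma_{i,t}\xi_{i,t}\|.\tag{20}$$
With $\mu\gamma_{i,t}\le1/4$, this gives
$$\mathbb E[\|d_{i,t}\|^2\mid\mathcal F_{t-1}]\le(1-3\mu\gamma_{i,t})\|d_{i,t-1}\|^2+\sigma^2\gamma_{i,t}^2\big(1+\|x_{t-1}-x^*\|^2\big).\tag{21}$$

Let $\Lambda_T=1+\max_{t\le T}\mathbb E\|x_t-x^*\|^2$, which is finite for each $T$. By (6), $\Gamma_{t-1}\le(1+2\mu\gamma_{i,t})\Gamma_t$. Induction in (21) therefore shows $\mathbb E\|d_{i,t}\|^2\le\sigma^2\Lambda_T\Gamma_t/\mu$ for $t\le T$. Together with (19),
$$\mathbb E\|d_t\|^2+\mathbb E\|w_t\|^2\le C\Lambda_T\Gamma_t\qquad(t_0<t\le T).\tag{22}$$

**Proof of Theorem 3.2.** Lemma 3.1 and (22) give
$$\mathbb E\|x_t-x^*\|^2\le C\Lambda_TR_t(\Gamma)\qquad(t_0<t\le T),$$
with $C$ independent of $T$. Choose $t_1>t_0$ such that $CR_t(\Gamma)\le1/2$ for $t\ge t_1$. Then $\Lambda_T\le\max\{\Lambda_{t_1},1+\Lambda_T/2\}$. So $\sup_T\Lambda_T<\infty$, and the general bound follows.

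For (i), take $\Gamma_t=C/t$. Then $R_t(\Gamma)=O(t^{1-p}\sum_{s\le t}s^{p-3})$, which is $O(1/t)$ for $p>2$ and $O(t^{1-p})$ for $p<2$. For (ii), take $\Gamma_t=c_2t^{-a}$ and $p=3$. ∎

**Proof of Theorem 3.1.** Take $\Gamma_t=\frac1t\sum_{s\le t}\bar\gamma_s$. By Hardy's inequality, $\sum\Gamma_t^2\le4\sum\bar\gamma_t^2<\infty$. As $\Gamma$ is nonincreasing, $t\Gamma_t^2\to0$. Hence
$$R_t(\Gamma)\le Ct^{1-p}\sum_{s\le t}s^{p-2}(s\Gamma_s^2)\to0,$$
and Theorem 3.2 gives mean-square convergence.

For almost sure convergence, by (9) it suffices to show that $r_t$, $d_t$ and $\delta_t$ tend to zero almost surely.

By (18) and Cauchy condensation, $\sum_ss\,\mathbb EI_s\le C\sum_j2^jt_0\,\Gamma_{2^jt_0}^2<\infty$. So $\sum_ssI_s<\infty$ almost surely. Since $p>1$, (17) and Kronecker's lemma give $tQ_t\to0$. Thus $\|r_t\|^2\le CtQ_t\to0$.

Next we use the Robbins–Siegmund (1971) theorem. It states that if nonnegative adapted sequences satisfy $\mathbb E[V_t\mid\mathcal F_{t-1}]\le V_{t-1}-a_{t-1}+b_{t-1}$ with $\sum b_t<\infty$ almost surely, then almost surely $V_t$ converges and $\sum a_t<\infty$. The series $\sum_t\bar\gamma_t^2(1+\|x_{t-1}-x^*\|^2)$ has finite expectation, so the theorem applies to (21). Since $\sum_t\gamma_{i,t}=\infty$, we get $d_t\to0$. Then $w_t\to0$ by (19).

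Finally, fix a path on which $w_t\to0$, and set $w_t=0$ for $t\le t_0$. The running mean of $1/s+\sup_{u\ge s}\|w_u\|^2$ is an envelope that dominates $\|w_t\|^2$ and tends to zero. Lemma A.3, applied to this path as a deterministic sequence, gives $\delta_t\to0$. ∎

## C. Proof of Theorem 3.3

Here $\varepsilon=\mu/2$, so $\rho$ and $K_1$ do not depend on $p$. The constant sequence $y_t=x^*$ solves (8) with all gains zero. Lemmas A.1 and A.2 therefore apply to $\delta_t=z_t-x^*$, with $z$ as in Appendix B.

By hypothesis, $h_{i,2n}/h_{i,n}$ is bounded. So the total number of marks in $[n,2n)$ is bounded uniformly in $n$. Cut $[n,2n]$ at these marks and apply Lemma A.2 to each piece in turn. This yields a constant $K_3$, independent of $n$ and $p$, with the following property. If $\max_iv_{i,n}\le1$, then $\sum_iv_{i,t}\le K_3$ on $[n,2n]$ for as long as (10) holds. Fix $p>1$ with $K_32^{-p}\le1/4$, and then fix $t_0$.

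Let $m_t=\mathbb E\|z_t-x^*\|^2$. For $n\ge t_0$, use $B_t=m_n(n/t)^p+C\Lambda_T\Gamma_t$ with $C$ from (22). This sequence meets the conditions of Lemma A.1, so
$$m_t\le K_3\big(m_n(n/t)^p+C\Lambda_T\Gamma_t\big)\qquad(n\le t\le\min\{2n,T\}).$$
Since $\Gamma_{2n}\ge\Gamma_n/2$, we get $m_{2n}/\Gamma_{2n}\le\frac12m_n/\Gamma_n+C\Lambda_T$ whenever $2n\le T$. Iterating from $n=t_0$ gives $m_t\le C\Lambda_T\Gamma_t$ for all $t_0\le t\le T$. By (22), the same bound holds for $\mathbb E\|x_t-x^*\|^2$. As $\Gamma_t\to0$, the argument of Appendix B shows that $\Lambda_T$ is bounded. ∎

## D. Proof of Theorem 4.1

Take $p=3$ and $\varepsilon=\mu/2$. The window gives a deterministic $t_0$ for which (6) holds on every path. Define $z$ and $d$ as in Appendix B, so that (19) and (20) hold.

Fix an integer $n\ge2$ and write $\gamma=\gamma_{i,t}$. Expand $\|\cdot\|^{2n}$ to second order in (20). The linear term has conditional mean zero, because $\gamma$ is $\mathcal F_{t-1}$-measurable. By Assumption 4 and Young's inequality,
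$$\begin{aligned}\mathbb E[\|d_{i,t}\|^{2n}\mid\mathcal F_{t-1}]&\le(1-2\mu\gamma)\|d_{i,t-1}\|^{2n}+C\big(\gamma^2\|d_{i,t-1}\|^{2n-2}+\gamma^{2n}\big)\\&\le(1-\mu c_1t^{-b})\|d_{i,t-1}\|^{2n}+Ct^{-a(n+1)}.\end{aligned}$$
Since $b<1$, induction gives $\mathbb E\|d_{i,t}\|^{2n}=O(t^{b-a(n+1)})=O(t^{1-an})$. By Markov's inequality, $\Pr(\|d_{i,t}\|^2>t^{-a+3/n})=O(t^{-2})$. The Borel–Cantelli lemma then shows that almost surely $\|d_t\|^2=O(t^{-a+\zeta})$ for every $\zeta>0$.

Fix such a path and $0<\zeta<2a-b$. On this path the step sizes are fixed sequences satisfying Assumption 3. Let $\Lambda_T=1+\max_{t\le T}\|x_t-x^*\|^2$, $B_t=t^{-a+\zeta}$ and $\Gamma_t=c_2t^{-a}$. By (19), $\|w_t\|^2\le C\Lambda_TB_t$ for $t_0<t\le T$. Lemma 3.1, applied to the path, gives
$$\|x_t-x^*\|^2\le C\Lambda_T\,t^{b-2a+\zeta}\qquad(t_0<t\le T).$$
The exponent is negative, so $\Lambda_T$ is bounded as before. ∎

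## E. Proof of Theorem 5.1

**A quarter turn.** In the game (5), $F(x)=Ax$, where
$$A=\mu I+\omega J,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Fix $q>1$ and $\tau>0$. Let $D=\operatorname{diag}(1/q,1)$ and $\mu_\pm=\mu(1\pm1/q)/2$. By the intermediate value theorem, there is $\Omega\in(\pi/(2\tau),\pi/\tau)$ with
$$\Omega\cos\Omega\tau+\mu_-\sin\Omega\tau=0.$$
Set $\omega=\sqrt{q(\Omega^2+\mu_-^2)}$, so that $\sin(\Omega\tau)/\Omega=\sqrt q/\omega$. We have $(DA-\mu_+I)^2=-\Omega^2I$, and therefore
$$e^{-\tau DA}=e^{-\mu_+\tau}\Big[\cos(\Omega\tau)I-\frac{\sin\Omega\tau}\Omega(DA-\mu_+I)\Big].$$
Substituting the values above gives
$$P:=Je^{-\tau DA}=e^{-\mu_+\tau}\begin{pmatrix}\sqrt q&-2\mu_-\sqrt q/\omega\\0&1/\sqrt q\end{pmatrix}.$$
The eigenvalues of $P$ are $\lambda=\sqrt q\,e^{-\mu_+\tau}$ and $\lambda/q$.

**Phases.** A *phase of index $j$* is an interval of iterations on which
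$$\operatorname{diag}(\gamma_{1,t},\gamma_{2,t})=s_tJ^{-j}DJ^j$$
for some scalars $s_t\in(0,1]$. So one player uses $s_t/q$ and the other uses $s_t$, and the roles alternate with $j$. The phase is *tuned* if it ends as soon as its $s_t$ sum to at least $\tau$. Let $\bar s_j$ be the largest $s_t$ in phase $j$.

We have $I-sDA=e^{-sDA}+O(s^2)$, and $J$ commutes with $A$. Hence the noiseless transition matrix of a tuned phase is $J^{-(j+1)}(P+O(\bar s_j))J^j$. For $n$ consecutive tuned phases, the inner powers of $J$ cancel.

Take the operator norm induced by an eigenbasis of $P$, in which $P^n$ has norm $\lambda^n$. In this norm, the product of the perturbed matrices differs from $P^n$ by at most $\lambda^n(\prod_j(1+C\bar s_j)-1)$. So once $\sum_j\bar s_j$ is below a fixed threshold, the overall transition matrix $\Phi$ has spectral norm at least $\lambda^n/C$.

The iterate $x_t$ is Gaussian, with covariance $\Sigma_t\succeq\underline\gamma_t^2I$. If the $n$ phases occupy $(T,T']$, then $\Sigma_{T'}\succeq\Phi\Sigma_T\Phi^\top$. Thus
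$$\mathbb E\|x_{T'}\|^2\ge\|\Sigma_{T'}\|\ge\lambda^{2n}\lambda_{\min}(\Sigma_T)/C.\tag{23}$$
If $\|\Sigma_t\|\to\infty$ along a subsequence, then $\Pr(\|x_t\|\le r)\to0$ along it for every $r$. In that case $\sup_t\|x_t\|=\infty$ almost surely. It therefore suffices to prove the stated lower bounds for $\|\Sigma_t\|$.

In (i) and (ii) we use $s_t=q^{-j}$ in phase $j$. From phase $j$ to phase $j+1$, one player keeps the step $q^{-j-1}$ and the other cuts from $q^{-j}$ to $q^{-j-2}$. Both schedules are thus nonincreasing.

**Part (i).** Let $\tau=cq(q-1)$ and tune all phases $j=0,1,\dots$. Phase $j$ starts after time
$$T_j=\sum_{l<j}\lceil\tau q^l\rceil\sim cq^{j+1}.$$
So $\liminf t\gamma_{i,t}=c$ and $\limsup t\gamma_{i,t}=cq^2$. Applying (23) from a fixed late phase gives $\|\Sigma_{T_j}\|\ge T_j^{\kappa}/C$, where
$$\kappa=\frac{2\log\lambda}{\log q}=1-\mu c\,\frac{q^2-1}{\log q}.$$
As $q\downarrow1$, $\kappa\to1-2\mu c$. Take $q$ close enough to $1$.

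**Part (ii).** Let $q=2$, and take $\tau$ so small that $\lambda^2\ge2^{1-\zeta}$. We alternate long phases with bursts of tuned phases. A long phase of index $j$ lasts until time $T=\lfloor2^{j/a}\rfloor$. With $l=\lfloor b\log_2T\rfloor-1$, it is followed by tuned phases $j+1,\dots,l-1$ and then by the long phase $l$. Start with a long phase of sufficiently large index.

The burst takes $O(2^l)=O(T^b)$ iterations, so it ends at a time $T'\le2T$. The next long phase ends at a time of order $T^{b/a}$.

We check the window. During the burst, $\gamma_{i,t}\le2^{-j-1}\le t^{-a}$. During the long phase $l$, $\gamma_{i,t}\le2^{-l}\le t^{-a}$. During both, $\gamma_{i,t}\ge2^{-l-1}\ge T^{-b}\ge t^{-b}$.

The long phase $j$ has at least $2^j$ iterations. Each of its last $2^j$ iterations injects noise with covariance at least $2^{-2j-2}I$. This noise is carried to time $T$ by a matrix whose smallest singular value is at least $(1-2^{-j}\|A\|)^{2^j}\ge e^{-2\|A\|}$. Hence $\lambda_{\min}(\Sigma_T)\ge2^{-j}/C$. By (23),
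$$\|\Sigma_{T'}\|\ge2^{-j+(1-\zeta)(l-j)}/C\ge T^{\,b-2a-\zeta(b-a)}/C.$$
Since $b-a<1$ and $T\le T'\le2T$, the claim follows.

**Part (iii).** Let $q=1/(1-\zeta)$, and take $\tau$ so small that $\lambda>1$. Put $s_t=t^{-a}$ and tune all phases. Since $s_t$ decreases, $\tau\bar s_{j+1}\le\sum_{t\in\text{phase }j}s_t^2$. As $a>1/2$, this gives $\sum_j\bar s_j<\infty$. Applying (23) from a fixed late phase shows that $\|\Sigma_t\|\to\infty$ along the ends of the phases. ∎
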